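# Learning Polytopes with d + O(1) Vertices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to learn an arbitrary convex polytope in $\mathbb R^d$ with at most $d+1+k$ vertices, from uniformly random points inside it, in time $(d/\epsilon)^{\mathrm{poly}(k)}$. The output is a polytope with at most $d+1+k$ vertices that is $\epsilon$-close to the true one, both in volume and in Hausdorff distance relative to the diameter. A polynomial-time algorithm was known for simplices ($k=0$), but to our knowledge not even for $k=1$.

We assume nothing about the position of the vertices. They may nearly coincide, or lie barely outside the convex hull of the others. The algorithm projects the data on lines, solves a moment problem with few spikes on each line, and matches up the answers, following a scheme that Rabani, Schulman and Swamy designed for mixtures. A projected polytope has more than $d$ spikes, and the main work is to arrange that only $\mathrm{poly}(k)$ of them matter on any line we use.

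## 1 Introduction

This paper presents an algorithm that learns a high-dimensional convex polytope $P\subset\mathbb R^d$ from independent uniform samples. The problem is a geometric form of unmixing. Each observation is a convex combination of hidden sources, the vertices, and in high dimension no observation need be close to any source.

Frieze, Jerrum and Kannan [FJK96] learned parallelepipeds in polynomial time and asked which other convex bodies can be learned. Goyal and Rademacher [GR09] showed that general convex bodies require superpolynomially many samples. For polytopes with few vertices, polynomially many samples suffice, and the difficulty is computational. Anderson, Goyal and Rademacher [AGR13] solved the case of $d+1$ vertices. Parallelepipeds and simplices can both be transformed into product distributions, and this structure disappears when one vertex is added. A polytope with $d+1+k$ vertices can already have on the order of $d^{k+1}$ facets. Whether polynomial-time learning extends to polytopes with more vertices than a simplex has remained open.

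**Our results.** We show that it extends to any constant number of additional vertices. If $P$ has at most $d+1+k$ vertices, our algorithm uses
$$(d/\epsilon)^{\mathrm{poly}(k)}$$
samples and time, and with probability at least $0.9$ returns a polytope $\hat P$ with at most $d+1+k$ vertices such that
$$\operatorname{vol}(P\triangle\hat P)\le\epsilon\operatorname{vol}(P),\qquad \hat P\subseteq P+\epsilon(P-P),\qquad P\subseteq\hat P+\epsilon(\hat P-\hat P).$$
See Theorem 4.1 and Corollary 6.2. The bound involves no separation parameter or condition number. It is polynomial for fixed $k$ and quasi-polynomial for $k=\operatorname{polylog}d$. We have not optimized the exponent, and we do not resolve the cases of $\mathrm{poly}(d)$ vertices or of $d+O(1)$ facets.

Our starting point is the method of Rabani, Schulman and Swamy [RSS14] for learning mixtures of discrete distributions. They make the source isotropic and project it on lines. On each line they recover a few spikes from noisy moments, by solving a linear program for a polynomial that nearly vanishes at the spikes. Random test vectors then match up the lines. The cost is exponential in the number of spikes. For a polytope the spikes are the projected vertices, so a direct application costs $\exp(\Omega(d))$. We avoid this in three steps.

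First, after a lifting to $\mathbb R^{d+1}$, isotropy forces all but $\mathrm{poly}(k)$ vertices to be nearly orthonormal. Third moments give a rough direction for each of these *regular* vertices.

Second, on a line in such a direction one spike dominates the rest. A single cumulant of logarithmic order locates it to any inverse-polynomial accuracy, and this cumulant can be estimated from polynomially many samples.

Third, we divide the regular vertices out of the moment generating function. Only $\mathrm{poly}(k)$ spikes remain on any line, and the scheme of [RSS14] becomes affordable. However, these spikes have signed weights, which can be tiny or cancel one another. We use convexity to prove that the vertices needed to approximate $P$ remain visible (Lemma 5.3). The proof evaluates the generating function with a triangulation chosen separately for each vertex.

**Related work.** Nguyen and Regev [NR09] learned parallelepipeds in order to attack signature schemes. Najafi et al. [N+21] studied the sample complexity of learning simplices, using minimum volume as a criterion, as we do in our last step. Our lifting is the one that [AGR13] used to reduce simplices to independent component analysis. Overcomplete versions of that problem [GVX14] allow more sources than dimensions, but assume independence and a conditioning bound, and we have neither. Algorithms for polyhedra with a margin, such as [PV26], use labeled examples.

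Gravin, Lasserre, Pasechnik and Robins [GLPR12] reconstruct any polytope from exact directional moments, of order proportional to the number of vertices; see [C+15] for a numerical study. It was pointed out in [RSS14] that [GLPR12] contains no analysis of noise. The rational generating function in Lemma 2.1 is known [GPSS18, KSS20], and its numerator is Warren's adjoint [War96].

Two other ingredients are borrowed. Contracting a tensor with a Gaussian vector that happens to favor one component comes from tensor decomposition [MSS16, SS17]. Sharing one test vector among many planes resembles the use of advice in list decoding [STV01].

## 2 Preliminaries

Throughout, $d\ge2$, $k\ge1$, $0<\epsilon<1$, $D=d+1$ and $n=D+k$. The polytope $P$ is full-dimensional. We list its vertices as $v_1,\dots,v_n$, with repetitions if there are fewer than $n$. The letter $C$ denotes a sufficiently large absolute constant.

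### 2.1 Normal position

Using $\mathrm{poly}(d)$ samples, we find an affine map after which the uniform distribution on $P$ has mean of norm at most $0.1$ and covariance within $0.1$ of $I$ in Frobenius norm. This succeeds with probability $0.99$ (Appendix A). We then apply
$$y\mapsto\bigl(D^{-1/2},\ y/\sqrt{D(D+1)}\bigr),$$
so that $P$ lies in the hyperplane $H=\{x\in\mathbb R^D:x_1=D^{-1/2}\}$.

Let $Y$ be uniform in $P$, let $U$ be an independent $\mathrm{Gamma}(D,1)$ variable, and put $X=UY$. The density of $X$ is proportional to $e^{-\sqrt D x_1}$ on the cone over $P$, so $X$ is log-concave. We have:

- **(N1)** $\|v_i\|\le2$ for all $i$.
- **(N2)** $P$ contains the ball in $H$ of radius $1/(2D)$ about its centroid.
- **(N3)** $\|\operatorname{Cov}X-I\|_F\le1$.

The first two hold because a convex body with mean $0$ and covariance $I$ lies between the balls of radii $\sqrt{(d+2)/d}$ and $\sqrt{d(d+2)}$ [KLS95, Theorem 4.1]. The third follows from $\operatorname{Cov}X=D(D+1)\operatorname{Cov}Y+D(\mathbb EY)(\mathbb EY)^\top$.

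### 2.2 Dissections and directional moments

A *dissection* covers $P$ by $d$-simplices with disjoint interiors, each spanned by $D$ of the listed points. For every vertex $v$ there is a dissection *pulled from $v$*, in which every simplex has $v$ as a vertex: triangulate the facets that miss $v$ and take cones with apex $v$.

Given a dissection, choose a simplex with probability proportional to its volume. Let $S\subset[n]$ be the set of the $k$ indices that it omits.

**Lemma 2.1.** *For $z\in\mathbb R^D$ near $0$,*
$$M(z):=\mathbb E\,e^{\langle z,X\rangle}=\frac{A(z)}{\prod_{i=1}^n(1-\langle v_i,z\rangle)},\qquad\text{where}\quad A(z)=\mathbb E\prod_{i\in S}(1-\langle v_i,z\rangle).$$
*In particular, the polynomial $A$ does not depend on the dissection.*

*Proof.* Given $S$, the barycentric coordinates of $Y$ are uniform on the standard simplex. Multiplying them by $U$ makes them independent standard exponentials. So the conditional generating function is $\prod_{i\notin S}(1-\langle v_i,z\rangle)^{-1}$. Now average over $S$. ∎

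The proof applies to any polytope in $H$ and any list of its points that includes its vertices.

Define $c_j$ and $\sigma_j$ by $\log M(tz)=\sum_{j\ge1}c_j(z)t^j/j$ and $\log A(tz)=-\sum_{j\ge1}\sigma_j(z)t^j/j$. Thus $(j-1)!\,c_j(z)$ is the $j$-th cumulant of $\langle z,X\rangle$, and
$$c_j(z)=\sum_{i=1}^n\langle v_i,z\rangle^j-\sigma_j(z).\tag{1}$$
We call the numbers $\langle v_i,z\rangle$ the *spikes* on $z$. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let $\|z\|\le2$, $J\ge2$ and $0<\psi<1$. From $C^J/\psi^2$ samples one can estimate $c_J(z)$ within $4^{-J}$, with probability at least $1-\psi$.*

### 2.3 Tensors and polynomials

We identify a homogeneous polynomial with its symmetric tensor. The Frobenius norm is then submultiplicative. For a symmetric 3-tensor $T$, we write $T(z)$ for the matrix $T(z,\cdot,\cdot)$. For a univariate power series $F$, we write $[F]_j$ for its truncation to degree $j$. The norm $\|\cdot\|_1$ of a polynomial is the sum of the absolute values of its coefficients.

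**Theorem 2.3** (Brudnyi and Ganzburg [BG73]). *Let $\mathcal K\subset\mathbb R^D$ be a convex body and let $E\subseteq\mathcal K$ have positive volume. Every real polynomial $\Phi$ of degree at most $k$ satisfies*
$$\sup_{\mathcal K}|\Phi|\le\Bigl(\frac{4D\operatorname{vol}\mathcal K}{\operatorname{vol}E}\Bigr)^k\sup_E|\Phi|.$$

## 3 Our algorithm

The following parameters depend only on $k$:
$$\Lambda=250k^3,\qquad\gamma=\frac1{100\Lambda},\qquad\delta=\frac{\gamma}{4\Lambda},\qquad K=\frac{3\Lambda^2}{\delta^2}.$$
Here $K=\mathrm{poly}(k)$ will bound the number of irregular vertices. The target accuracy $\theta$ for vertices, the margin $\beta$, the failure probability $\psi$ of a single step, and the accuracy $\tau$ on a line are
$$\theta=\frac{\epsilon}{400D^2},\qquad\beta=\frac\theta{n^3},\qquad\psi=\frac1{1000n^2K^3},\qquad\tau=\frac{\theta\psi}{4D}.$$
The sensitivity analysis in Section 5 dictates the rest:
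$$\mu=5^{-K}\Bigl(\frac{\beta\theta\psi}{16D}\Bigr)^k,\quad s=\mu\Bigl(\frac\tau{648}\Bigr)^K,\quad\xi=s^K,\quad\eta=\xi n^{-CK},\quad J=\Bigl\lceil\log_2\frac{4D}{\gamma\eta}\Bigr\rceil.$$
Note that $1/\eta$ and $2^J$ are at most $(d/\epsilon)^{\mathrm{poly}(k)}$.

**Algorithm overview.** Steps A1 and A2 produce a list containing an $\eta$-approximation of each regular vertex and at most $2K$ other points. Step A3 tries every way of discarding those other points, and for each one looks for the remaining vertices on random lines. Step A4 chooses among the resulting polytopes. Every estimate uses fresh samples.

---

**Algorithm 1.**

*Input:* $k$, $\epsilon$, and samples from $P$, placed in normal position. *Output:* a polytope $\hat P$.

**A1. Finding directions.**

1. Compute the empirical version $\hat T$ of the tensor $c_3=\frac12\mathbb E(X-\mathbb EX)^{\otimes3}$ from $\mathrm{poly}(d)$ samples.
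2. Repeat $n^{\mathrm{poly}(k)}$ times: draw a standard Gaussian vector $g$, and record both signs of a unit eigenvector of $\hat T(g)$ for its largest eigenvalue.
3. Call a recorded vector $z$ *accepted* if $\|\hat T(z)-zz^\top\|_{\rm op}\le\gamma$. Choose a maximal set $Z$ of accepted vectors whose pairwise inner products are at most $5\gamma$ in absolute value. Abort if $|Z|>n+K$.

**A2. Learning the regular vertices.** Let $\hat\alpha(y)=|\hat c_J(y)|^{1/J}$, where $\hat c_J$ is the estimate of Lemma 2.2. For each $z\in Z$, add to a list $L$ the point with coordinates
$$\bigl(\hat\alpha(z+\gamma e_l)-\hat\alpha(z)\bigr)/\gamma,\qquad l=1,\dots,D.$$

**A3. Learning the remaining vertices.** For each sublist $G$ of $L$ with $n-K\le|G|\le n$:

1. Choose a uniformly random unit vector $z_0$ and, independently, a uniformly random orthonormal basis $g_1,\dots,g_D$.
2. For each $l$, choose a uniformly random orthonormal basis $y_l,y'_l$ of the plane $\Pi_l=\operatorname{span}(z_0,g_l)$. Form the grid
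$$\Gamma_l=\{\lambda y_l+\lambda'y_l':\lambda\in\mathsf{Line}(y_l,G),\ \lambda'\in\mathsf{Line}(y_l',G)\}.$$
3. For each $\lambda\in\mathsf{Line}(z_0,G)$, let $p_l\in\Gamma_l$ minimize $|\langle p_l,z_0\rangle-\lambda|$, and add $\sum_l\langle p_l,g_l\rangle g_l$ to a list $L_G$. If some grid is empty, leave $L_G$ empty.
4. For each $L'\subseteq L_G$, declare the orthogonal projection of $\operatorname{conv}(G\cup L')$ on $H$ a *candidate*.

**A4. Selection.** Draw $C\epsilon^{-2}\log(2+\#\text{candidates})$ samples. Among the candidates containing at least a $1-\epsilon/10$ fraction of them, return one of least volume.

**Procedure $\mathsf{Line}(z,G)$.** Let $m=n-|G|$.

- **L1.** Let $\hat M$ be the empirical generating function of $n^{CK}/(\xi\psi)^2$ samples of $X$. Set
$$\hat F(t)=\Bigl[\hat M(tz)\prod_{u\in G}(1-t\langle u,z\rangle)\Bigr]_{k+m}.$$
- **L2.** By linear programming, find real polynomials $\hat A,\hat Q$ of degrees at most $k$ and $m$ such that
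$$\hat Q(0)=1,\qquad\|\hat A\|_1,\|\hat Q\|_1\le3^K,\qquad\|[\hat Q\hat F-\hat A]_{k+m}\|_1\le3^K\xi.$$
If there are none, return the empty list.
- **L3.** Compute the $m$ roots of $x^m\hat Q(1/x)$ within $\tau/4$, and return their real parts.

---

**Remark 3.1.** We count arithmetic operations on real samples. Eigenvectors are needed only within $\delta/2$, and $\hat F$ may be rounded to rational coefficients within $\xi/2$; the proofs leave room for both errors. Roots can be approximated in polynomial time [Pan96]. A candidate is the hull of at most $n$ points, since $|L_G|\le n-|G|$. Inserting these points one at a time triangulates it with at most $\binom nk$ simplices, so its volume and membership in it can be computed in time $n^{O(k)}$.

## 4 Analysis

**Theorem 4.1.** *Let $P$ be any $d$-dimensional polytope with at most $d+1+k$ vertices. Algorithm 1 uses $(d/\epsilon)^{\mathrm{poly}(k)}$ samples and time. With probability at least $0.9$, it returns a polytope $\hat P$ with at most $d+1+k$ vertices and $\operatorname{vol}(P\triangle\hat P)\le\epsilon\operatorname{vol}(P)$.*

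The proof proceeds as follows. Lemma 4.2 compares the vertices with an orthonormal basis. Lemmas 4.3 and 4.4 show that steps A1 and A2 recover the regular vertices. Lemma 4.5 identifies which other vertices are needed, and Lemma 4.6 recovers them, using the one-dimensional result of Section 5.

We condition on (N1)–(N3) and on a value of $\hat T$ with $\|\hat T-c_3\|_F\le1$. The latter bound holds with probability $0.99$ (Appendix A). In the next three lemmas we embed $\mathbb R^D$ in $\mathbb R^n$ by appending zeros. Let $V$ be the $n\times n$ matrix with columns $v_i$.

**Lemma 4.2.** *We have $\|V\|_{\rm op}\le4k$. There is an orthonormal basis $b_1,\dots,b_n$ of $\mathbb R^n$ such that $\langle v_i,b_j\rangle=\langle v_j,b_i\rangle$ for all $i,j$, and*
$$\sum_i\|v_i-b_i\|^2\le\Lambda^2,\qquad\hat T=\sum_ib_i^{\otimes3}+R\quad\text{with }\|R\|_F\le\Lambda.$$

*Proof.* Write $A(tz)=\sum_j(-t)^jA_j(z)$. By (N1), $\|A_j\|_F\le\binom kj2^j\le(2k)^j$. Newton's identities give $\sigma_2=A_1^2-2A_2$ and $\sigma_3=A_1^3-3A_1A_2+3A_3$. Hence $\|\sigma_2\|_F\le12k^2$ and $\|\sigma_3\|_F\le56k^3$.

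By (1), $VV^\top=\operatorname{Cov}X+\sigma_2$. Accounting for the $k$ appended coordinates,
$$\|VV^\top-I_n\|_F\le1+\sqrt k+12k^2\le14k^2.$$
This gives $\|V\|_{\rm op}\le4k$.

Let $B$, with columns $b_i$, be the orthogonal factor in a polar decomposition of $V$. Then $B^\top V$ is symmetric. Applying $|x-1|\le|x^2-1|$ to the singular values of $V$ gives $\|V-B\|_F\le14k^2$.

Put $\Delta_i=v_i-b_i$. Then
$$v_i^{\otimes3}-b_i^{\otimes3}=\Delta_i\otimes b_i\otimes b_i+v_i\otimes\Delta_i\otimes b_i+v_i\otimes v_i\otimes\Delta_i.$$
Sum over $i$. The first two sums have orthogonal terms, so their norms are at most $14k^2$ and $28k^2$. The third has norm at most $\|V\|_{\rm op}(\sum_i\|v_i\otimes\Delta_i\|_F^2)^{1/2}\le112k^3$. Adding $\|\sigma_3\|_F$ and the estimation error gives $\|R\|_F\le\Lambda$. ∎

Fix any dissection. Call the index $i$, and the point $v_i$, *regular* if
$$\|v_i-b_i\|\le\delta,\qquad\|R(b_i)\|_F\le\delta,\qquad\Pr[i\in S]\le\delta.$$
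Since $\sum_i\|R(b_i)\|_F^2=\|R\|_F^2$ and $\sum_i\Pr[i\in S]=k$, at most $2\Lambda^2/\delta^2+k/\delta\le K$ indices are irregular.

**Lemma 4.3.** *We have $|Z|\le n+K$. With probability at least $0.99$, for every regular $i$ some $z\in Z$ satisfies $\|z-b_i\|\le4\gamma$.*

*Proof.* Write $z_i=\langle z,b_i\rangle$, and fix a regular $i$.

*A vector near $b_i$ is recorded.* We may take $g$ to be Gaussian in $\mathbb R^n$, because $\hat T$ ignores the appended coordinates. Write $g=tb_i+g'$ with $g'\perp b_i$. Then
$$\hat T(g)=t\bigl(b_ib_i^\top+R(b_i)\bigr)+\hat T(g'),\qquad\mathbb E\|\hat T(g')\|_{\rm op}\le\kappa:=\sqrt{2\ln(2n)}+\Lambda.$$
The events $\|\hat T(g')\|_{\rm op}\le2\kappa$ and $t\ge2\kappa/\delta$ are independent. Both occur with probability at least $\exp(-O(\kappa^2/\delta^2))\ge n^{-\mathrm{poly}(k)}$.

In that case $\hat T(g)/t=b_ib_i^\top+E$ with $\|E\|_{\rm op}\le2\delta$. The top eigenvalue is at least $1-2\delta$. By the eigenvector equation, the component of the top eigenvector orthogonal to $b_i$ has norm at most $2\delta/(1-2\delta)$. So a vector $z^*$ with $\|z^*-b_i\|\le3\delta$ is recorded. With enough repetitions, this happens for all regular $i$ with probability $0.99$.

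*It is accepted.* Since $\|\hat T(w)\|_{\rm op}\le(1+\Lambda)\|w\|$ for every $w$,
$$\|\hat T(z^*)-z^*z^{*\top}\|_{\rm op}\le\delta+3\delta(1+\Lambda)+6\delta\le\gamma.$$

*Some member of $Z$ is near $b_i$.* For any accepted $z$, apply $\hat T(z)-zz^\top$ to $b_i$. The result is $z_i(b_i-z)+R(b_i)z$, so $|z_i|\,\|z-b_i\|\le2\gamma$. The two factors sum to at least $1$, so one of them is at most $4\gamma$. By maximality, some $z\in Z$ has $|\langle z,z^*\rangle|>5\gamma$. For this $z$ we have $|z_i|>4\gamma$, and therefore $\|z-b_i\|\le4\gamma$.

*The size of $Z$.* For any index $i$, regular or not, two unit vectors with $z_i\ge3/4$ have inner product at least $1/8$. So at most $n$ members of $Z$ have $\max_iz_i\ge3/4$. Each of the $r$ other members has $\sum_iz_i^3\le3/4$ and $\hat T(z,z,z)\ge1-\gamma$, and hence $R(z,z,z)\ge1/5$. Summing over them,
$$\frac r5\le\Lambda\Bigl\|\sum z^{\otimes3}\Bigr\|_F\le\Lambda\sqrt{r+r^2(5\gamma)^3}.$$
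Since $\Lambda^2(5\gamma)^3\le1/50$, we get $r\le50\Lambda^2\le K$. ∎

**Lemma 4.4.** *If $i$ is regular and $\|z-b_i\|\le4\gamma$, then with probability at least $1-n\psi$ the point computed from $z$ in step A2 is within $\eta$ of $v_i$.*

*Proof.* Let $y$ be $z$ or $z+\gamma e_l$, so that $\|y-b_i\|\le5\gamma$. Let $\alpha=V^\top y$ be the vector of spikes on $y$. The symmetry in Lemma 4.2 gives $\|V^\top b_i-e_i\|=\|v_i-b_i\|\le\delta$. Hence
$$\|\alpha-e_i\|\le\delta+20k\gamma\le\frac1{1000k}.$$
For complex $|t|\le4$, we therefore have
$$|A(ty)-1|\le\mathbb E\prod_{j\in S}(1+4|\alpha_j|)-1\le(1+5\Pr[i\in S])e^{0.004}-1\le\tfrac12.$$
Thus $|\log A(ty)|\le1$ on this disc, and Cauchy's estimate gives $|\sigma_J(y)|\le J4^{-J}$. Also $\sum_{j\ne i}|\alpha_j|^J\le4^{-J}$.

By (1) and Lemma 2.2, with probability at least $1-\psi$,
$$|\hat c_J(y)-\alpha_i^J|\le(J+2)4^{-J}\le2^{-J}\alpha_i^J,$$
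where we used $\alpha_i\ge0.999$ and $J\ge3$. So $|\hat\alpha(y)-\langle v_i,y\rangle|\le2^{1-J}$. If this holds for all $D+1\le n$ choices of $y$, each computed coordinate has error at most $2^{2-J}/\gamma\le\eta/D$. ∎

Call $G$ *correct* if it consists of exactly one $\eta$-approximation of $v_i$ for each regular $i$. By the last two lemmas, step A3 tries a correct $G$ with probability at least $0.98$.

Call a vertex $v$ *sharp* if there is a vector $u$ with $\|u\|\le1$ and
$$\langle v-v_j,u\rangle\ge\beta\|v-v_j\|\quad\text{for all }j.\tag{2}$$
A sharp vertex may have other vertices arbitrarily close to it.

**Lemma 4.5.** *Every point of $P$ is within $4\theta$ of the convex hull of the sharp vertices.*

*Proof.* Fix a unit vector $u_0$. Let $u=(u_0+\theta w)/2$, where $w$ is a uniformly random unit vector. Every one-dimensional marginal of $w$ has density at most $\sqrt D/2$. So for $v_i\ne v_j$,
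$$\Pr\bigl[|\langle v_i-v_j,u\rangle|<\beta\|v_i-v_j\|\bigr]\le2\beta\sqrt D/\theta.$$
By a union bound, some $w$ avoids all these events. A vertex $v$ maximizing $\langle\cdot,u\rangle$ is then sharp, and every $x\in P$ has $\langle x-v,u_0\rangle\le\theta\|x-v\|\le4\theta$. The two support functions thus differ by at most $4\theta$ in every direction $u_0$. ∎

Call a vertex *missing* if it is sharp and is farther than $\theta$ from every regular point. There are at most $K$ missing vertices.

**Lemma 4.6.** *If $G$ is correct, then with probability at least $0.99$ every missing vertex is within $\theta$ of a point of $L_G$.*

*Proof.* Fix a missing vertex $v$, and let $v^l$ be its projection on $\Pi_l$. Each of $z_0,y_l,y'_l$ is a uniformly random unit vector. By Theorem 5.1, except with probability $2(2D+1)\psi$, every call to $\mathsf{Line}$ returns a number within $\tau$ of the spike of $v$.

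Condition on $y_l$, $y'_l$ and $\Gamma_l$ for a single $l$. By rotation invariance, $z_0$ is uniform on the unit circle of $\Pi_l$. Each of the at most $K^2$ points $p\in\Gamma_l$ therefore satisfies
$$|\langle p-v^l,z_0\rangle|\ge\psi\|p-v^l\|\tag{3}$$
except with probability $\frac2\pi\arcsin\psi\le\psi$.

Assume all these events, for all $l$. Take $\lambda\in\mathsf{Line}(z_0,G)$ within $\tau$ of $\langle v,z_0\rangle=\langle v^l,z_0\rangle$. Some point of $\Gamma_l$ is within $2\tau$ of $v^l$, so the chosen point has $|\langle p_l,z_0\rangle-\lambda|\le3\tau$. By (3), $\|p_l-v^l\|\le4\tau/\psi$. Since $\langle v,g_l\rangle=\langle v^l,g_l\rangle$, the point added to $L_G$ is within $4\tau\sqrt D/\psi\le\theta$ of $v$.

The total failure probability is at most $K\bigl(2(2D+1)+DK^2\bigr)\psi\le0.01$. ∎

*Proof of Theorem 4.1.* Take a correct $G$, and let $L'$ consist of the points of $L_G$ within $\theta$ of $P$. Every point of $G\cup L'$ is within $\theta$ of $P$, and every sharp vertex is within $2\theta$ of such a point. Projection on $H$ does not increase these distances. By Lemma 4.5, the resulting candidate $P^*$ is within Hausdorff distance $6\theta$ of $P$.

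Comparing support functions and using (N2), we get
$$(1-12D\theta)P\subseteq P^*\subseteq(1+12D\theta)P,$$
where scaling is about the centroid of $P$. Normalize $\operatorname{vol}P=1$. Then $\operatorname{vol}(P\setminus P^*)\le\epsilon/20$ and $\operatorname{vol}P^*\le1+\epsilon/20$.

By Hoeffding's inequality, with probability $0.99$ all the frequencies in step A4 are accurate within $\epsilon/20$. Then $P^*$ passes the test, so $\operatorname{vol}\hat P\le1+\epsilon/20$. Since $\hat P$ passes it too, $\operatorname{vol}(P\setminus\hat P)\le3\epsilon/20$. Hence
$$\operatorname{vol}(P\triangle\hat P)=\operatorname{vol}\hat P-1+2\operatorname{vol}(P\setminus\hat P)\le\epsilon.$$
The failure probabilities sum to less than $0.1$.

Each $G$ omits at most $2K$ members of $L$ and yields at most $2^K$ candidates. So there are $n^{O(K)}$ candidates and calls to $\mathsf{Line}$. Every sample size is at most $(d/\epsilon)^{\mathrm{poly}(k)}$, and Remark 3.1 gives the running time. ∎

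## 5 The one-dimensional problem: finding spikes that may cancel

This section analyzes procedure $\mathsf{Line}$. We do not try to find every remaining spike, since a vertex barely outside the hull of the others has almost no effect on the data. It is enough to find those of the missing vertices.

**Theorem 5.1.** *Let $G$ be correct, let $v$ be a missing vertex, and let $z$ be a uniformly random unit vector. With probability at least $1-2\psi$, the list $\mathsf{Line}(z,G)$ contains a number within $\tau$ of $\langle v,z\rangle$.*

Let $I$ be the set of irregular indices, so that $1\le|I|=m\le K$. Write $\alpha_i=\langle v_i,z\rangle$. By Lemma 2.1, step L1 estimates the series
$$F(t)=M(tz)\prod_{i\notin I}(1-t\alpha_i)=\frac{A(tz)}{Q(t)},\qquad Q(t)=\prod_{i\in I}(1-t\alpha_i).$$
Appendix A shows that, with probability at least $1-\psi$,
$$\|[\hat F-F]_{k+m}\|_1\le\xi.\tag{4}$$
Reversing the coefficients of the numerator and denominator gives the monic polynomials
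$$a(x)=\mathbb E\prod_{i\in S}(x-\alpha_i),\qquad q(x)=\prod_{i\in I}(x-\alpha_i).$$

The first lemma says that the procedure reports a spike near any point where $|a|$ is much larger than both $|q|$ and the noise. Like the moment stability bound of [RSS14], it does not depend on the gaps between spikes.

**Lemma 5.2.** *Assume (4). For every $x\in[-3,3]$ with $a(x)\ne0$, the list contains a number whose distance from $x$ is at most*
$$\Bigl(81^K\,\frac{|q(x)|+2\xi}{|a(x)|}\Bigr)^{1/m}+\frac\tau4.$$

*Proof.* Abbreviate $A(tz)$ to $A$. By (N1), $\|A\|_1,\|Q\|_1\le3^K$. So $(A,Q)$ is feasible in step L2.

Any feasible pair has $\|[\hat QF-\hat A]_{k+m}\|_1\le2\cdot3^K\xi$. The series
$$Q(\hat QF-\hat A)=\hat QA-\hat AQ$$
is a polynomial of degree at most $k+m$, so it equals its own truncation. Its norm is therefore at most $2\cdot9^K\xi$.

Put $\hat q(x)=x^m\hat Q(1/x)$ and $\hat a(x)=x^k\hat A(1/x)$. For $|x|\le3$ we obtain
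$$|\hat q(x)a(x)-\hat a(x)q(x)|\le2\cdot81^K\xi,\qquad|\hat a(x)|\le9^K.$$
Hence $|\hat q(x)|\le81^K(|q(x)|+2\xi)/|a(x)|$. Since $\hat q$ is monic of degree $m$, it has a root within $|\hat q(x)|^{1/m}$ of $x$. Taking the real part does not increase this distance. ∎

The second lemma supplies such a point next to the spike of $v$. In one special direction, every term of $a$ is positive, so nothing cancels. The algorithm cannot find that direction, but $a$ has low degree in $z$, so the lower bound carries over to most directions.

**Lemma 5.3.** *With probability at least $1-\psi$ over $z$, there is a real $x$ with*
$$|x-\langle v,z\rangle|\le2s\qquad\text{and}\qquad\frac{|q(x)|+2\xi}{|a(x)|}\le\frac{4^Ks}\mu.$$

*Proof.* Say $v=v_1$, so that $1\in I$. Define
$$\rho_i=s+\|v-v_i\|,\qquad W=\prod_{i\in I\setminus\{1\}}\rho_i.$$
We have $s\le\rho_i\le5$ for all $i$. Since $v$ is missing, $\rho_i\ge\theta$ for $i\notin I$. Also $\xi=s^K\le sW$.

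By Lemma 2.1, $a$ does not depend on the dissection. We compute it with a dissection pulled from $v$, so that $1\notin S$ always. For every such $S$,
$$\prod_{i\in S}\rho_i\ge\theta^k\prod_{i\in S\cap I}\rho_i\ge\theta^k5^{-K}W.$$
Consider the polynomial
$$\Phi(y)=\mathbb E\prod_{i\in S}\bigl(s+\langle v-v_i,y\rangle\bigr),$$
which has degree at most $k$. At the vector $u$ of (2), the $i$-th factor is at least $\beta\rho_i$. Hence $\Phi(u)\ge(\beta\theta)^k5^{-K}W$.

Call a unit vector $z$ *bad* if $|\Phi(rz)|\le(\psi/16D)^k\Phi(u)$ for all $r\in[\frac12,1]$. Suppose the bad vectors had probability at least $\psi$. The corresponding points $rz$ would then fill at least a $\psi/2$ fraction of the unit ball. Theorem 2.3 would give $\Phi(u)\le2^{-k}\Phi(u)$, which is impossible.

So with probability at least $1-\psi$ there is an $r\in[\frac12,1]$ with $|\Phi(rz)|\ge\mu W$. Set $x=\langle v,z\rangle+s/r$. Then
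$$|a(x)|=r^{-k}|\Phi(rz)|\ge\mu W,\qquad|q(x)|\le2s\prod_{i\in I\setminus\{1\}}2\rho_i\le2^KsW.$$
The ratio in the statement is at most $(2^K+2)s/\mu\le4^Ks/\mu$. ∎

*Proof of Theorem 5.1.* With probability at least $1-2\psi$, both (4) and the conclusion of Lemma 5.3 hold. The point $x$ of that lemma lies in $[-3,3]$, and
$$81^K\cdot4^Ks/\mu=(\tau/2)^K\le(\tau/2)^m.$$
By Lemma 5.2, the list contains a number within $\tau/2+\tau/4+2s\le\tau$ of $\langle v,z\rangle$. ∎

## 6 From volume to Hausdorff distance

Closeness in volume usually says little about vertices. Cutting off a corner of a simplex at half its height removes only a $2^{-d}$ fraction of the volume. That cut creates $d$ new vertices, however, and we now show that polytopes with few vertices behave differently.

**Theorem 6.1.** *Let $P\subset\mathbb R^d$ be a polytope with at most $d+1+k$ vertices, let $\mathcal K$ be a convex body, and let $0<\zeta\le1/D$. If*
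$$\operatorname{vol}(\mathcal K\triangle P)<\tfrac18(\zeta/2)^{k+1}\operatorname{vol}P,$$
*then $\mathcal K\subseteq P+\zeta(P-P)$.*

*Proof.* Suppose the inclusion fails. Since $\mathcal K$ meets $P$, it contains a point $v$ on the boundary of $P+\zeta(P-P)$. A supporting hyperplane at $v$ gives an affine function $\ell$ with $\ell(v)=0$ and $\zeta/(1+\zeta)\le\ell\le1$ on $P$. Let $P'=\operatorname{conv}(P\cup\{v\})$.

Identify $\mathbb R^d$ with $H$, and apply Lemma 2.1 to $P'$ with the list $v_1,\dots,v_n,v_{n+1}=v$. Every affine function on $H$ has the form $1-\langle\cdot,z\rangle$. So $\mathbb E\prod_{i\in S}\ell(v_i)$, where now $|S|=k+1$, is the same for all dissections of $P'$.

For a dissection pulled from $v$, this quantity is at least $(\zeta/2)^{k+1}$. For a dissection that extends one of $P$, the simplices inside $P$ omit $v$ and contribute zero. So the quantity is at most $\operatorname{vol}(P'\setminus P)/\operatorname{vol}P'$. Therefore
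$$\operatorname{vol}(P'\setminus P)\ge(\zeta/2)^{k+1}\operatorname{vol}P.\tag{5}$$

Now put the centroid of $P$ at the origin of $\mathbb R^d$. For a facet $f$, let $\phi_f$ be the linear function equal to $1$ on $f$. Let $P_f=\operatorname{conv}(f\cup\{0\})$ and $t_f=\max\{\phi_f(v)-1,0\}$. Since $-P\subseteq dP$, we have $t_f\le\zeta D\le1$. Summing the volumes of the pyramids with apex $v$,
$$\operatorname{vol}(P'\setminus P)=\sum_ft_f\operatorname{vol}P_f.$$

Let $h(x)=(1-\lambda)x+\lambda v$ with $\lambda=1/(2d)$. If $x\in P_f$ and $\phi_f(x)>1-\lambda t_f$, then $\phi_f(h(x))>1$, so $h(x)\notin P$. Such points form a fraction $1-(1-\lambda t_f)^d\ge t_f/4$ of $P_f$. The map $h$ multiplies volumes by at least $1/2$. Hence
$$\operatorname{vol}(h(P)\setminus P)\ge\tfrac18\operatorname{vol}(P'\setminus P).$$
On the other hand, $h(P\cap\mathcal K)\subseteq\mathcal K$, so $\operatorname{vol}(h(P)\setminus P)\le\operatorname{vol}(P\setminus\mathcal K)+\operatorname{vol}(\mathcal K\setminus P)$. Together with (5), this contradicts the hypothesis. ∎

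**Corollary 6.2.** *In Theorem 4.1 one can also guarantee $\hat P\subseteq P+\epsilon(P-P)$ and $P\subseteq\hat P+\epsilon(\hat P-\hat P)$, still with $(d/\epsilon)^{\mathrm{poly}(k)}$ samples and time.*

*Proof.* Let $\zeta=\epsilon/D$, and run Algorithm 1 with accuracy $(\zeta/2)^{k+1}/32$. Then $\operatorname{vol}\hat P\ge\frac12\operatorname{vol}P$. Both polytopes have at most $d+1+k$ vertices, so Theorem 6.1 applies in both directions. ∎

## A Sampling estimates

We use a standard consequence of Borell's lemma [Bor74]. There is an absolute constant $C_1$ such that every log-concave real random variable $\chi$ with mean $0$ and variance at most $8$ satisfies
$$\mathbb E|\chi|^j\le C_1^j\,j!\qquad\text{for all }j\ge1.\tag{6}$$
Consequently, if a log-concave vector has covariance at most $2I$, each entry of its empirical mean, covariance and third central moment has expected error $O(N^{-1/2})$ after $N$ samples. Markov's inequality gives the claim about $\hat T$. It also gives the claim in Section 2.1, where by affine equivariance we may assume that the true covariance is $I$.

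*Proof of Lemma 2.2.* Use the value of $c_J$ for the empirical distribution of $N$ samples. Cumulants of order at least $2$ are invariant under translation, so we may analyze $\chi=\langle z,X-\mathbb EX\rangle$. Let
$$f(t)=\sum_{j\le J}\mathbb E[\chi^j]\,t^j/j!,$$
and let $\hat f$ be its empirical version. By (6), the $j$-th coefficient of $f$ is at most $C_1^j$ in absolute value, and that of $\hat f$ has standard deviation at most $(2C_1)^j/\sqrt N$.

On the disc $|t|\le1/(8C_1)$ we thus have $|f-1|\le1/7$ and $\mathbb E\sup|\hat f-f|\le N^{-1/2}$. With probability at least $1-\psi$, the supremum is at most $1/(\psi\sqrt N)\le1/4$. The logarithm is $2$-Lipschitz within distance $1/2$ of $1$, so Cauchy's estimate gives
$$|\hat c_J-c_J|\le\frac{2J(8C_1)^J}{\psi\sqrt N}\le4^{-J}.\qquad∎$$

*Proof of (4).* We have $|\langle z,X\rangle|\le2U$ and $\mathbb EU^j/j!\le D^j$. So the $j$-th coefficient of $M(tz)$ is at most $(2n)^j$ in absolute value, and its estimate has standard deviation at most $(4n)^j/\sqrt N$.

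The $j$-th coefficient of $\prod_{u\in G}(1-t\langle u,z\rangle)$ is at most $(3n)^j$ in absolute value. It differs from that of $\prod_{i\notin I}(1-t\alpha_i)$ by at most $j(3n)^j\eta$.

Only $j\le k+m\le2K$ matters. By Markov's inequality, with probability at least $1-\psi$,
$$\|[\hat F-F]_{k+m}\|_1\le n^{O(K)}\Bigl(\eta+\frac1{\psi\sqrt N}\Bigr)\le\frac\xi2.\qquad∎$$
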